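\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\begin{center}
\textbf{Freeness in Total Variation for Wigner Matrices with Nearly Gaussian Entries}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The eigenvector matrix of a real Wigner matrix is expected to resemble a Haar orthogonal matrix. In total variation, this is false unless the entries are normal. This work shows that it becomes true, for a class of entry laws, when one eigenbasis is written in the eigenbasis of an independent matrix. Consider two independent Wigner matrices with the variances of the GOE, whose standardized entries have fixed even densities \(e^{-V}\) with \(|V''-1|\le\epsilon,\) for a small absolute constant \(\epsilon.\) Then the entire \(n\times n\) matrix of overlaps between their eigenvectors is, up to \(o(1)\) in total variation, Haar distributed and independent of both spectra. The same holds for any fixed number \(r\) of matrices, with \(\epsilon\) depending on \(r.\) If moreover the fourth moments equal \(3,\) then all bounded conjugation invariant statistics of the tuple are uniformly those of independent GOE matrices. For such entries and a deterministic observable whose eigenspaces have dimensions proportional to \(n,\) a necessary and sufficient condition is found for its whole matrix in the eigenbasis to be asymptotically a Haar conjugate. Some restriction on the entries is unavoidable: the overlaps are asymptotically singular to Haar measure for two matrices with entries close to random signs, and for sufficiently many matrices with any fixed non-normal entry law. The primary tools are the method of moments, up to degrees proportional to \(n,\) and a variance bound that rules out larger degrees.
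\end{abstract}

\section{Introduction}\label{intro}

The eigenvectors of a matrix from the Gaussian orthogonal ensemble (GOE) form a Haar orthogonal matrix, independent of the eigenvalues. Eigenvector universality asks how much of this survives when the entries are independent but not normal. Three lines of work bear on this question: \((i)\) coordinates of eigenvectors, \((ii)\) observables written in the eigenbasis, and \((iii)\) the relative position of several matrices. Denote by \(U\) a matrix whose columns \(u_1,\dots,u_n\) are orthonormal eigenvectors of a real Wigner matrix \(A.\)

In direction \((i),\) Knowles and Yin~\cite{KY} and Tao and Vu~\cite{TV} proved that eigenvector entries are asymptotically normal under moment matching conditions. Bourgade and Yau~\cite{BY} removed these conditions, and Marcinek and Yau~\cite{MY} treated joint laws in the bulk. Recently, Benigni and Lopatto~\cite{BL} obtained joint normality throughout the spectrum. For smooth entry laws and smooth test functions, they reach \(n^{1/2-c}\) entries in a row of \(U\) and square minors of size \(n^{1/6-c},\) for any \(c>0.\) Extreme entries are studied there and in \cite{BBS}, \cite{Osman}. In direction \((ii),\) Cipolloni, Erd\H{o}s, and Schr\"oder~\cite{CES1} showed that for \(M\) deterministic and bounded, with high probability,
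\begin{equation}\label{eth}
\max_{i,j}\Big|u_i^TMu_j-\frac{\tr(M)}{n}\chi_{i=j}\Big|\le n^{c-1/2},
\end{equation}
and in \cite{CES2} that the diagonal terms in the bulk have Gaussian fluctuations.

Direction \((iii)\) begins with the asymptotic freeness theorems of Voiculescu~\cite{Voi} and Dykema~\cite{Dyk}: to leading order, traces of polynomials in independent Wigner matrices behave as if the eigenbases were in Haar relative position. This has been refined to norms by Anderson~\cite{And}, to fluctuations of traces by Male, Mingo, P\'ech\'e, and Speicher~\cite{MMPS}, and to \(1/n\) corrections (see \cite{GM}). Guionnet, Huang, and Wang~\cite{GHW} have now proved bulk universality for noncomposite self-adjoint polynomials, away from finitely many energies. The results in all three directions make mild assumptions on the entries, and each concerns a particular family of statistics.

Diaconu~\cite{Dia} proposed to compare whole matrices instead. That paper derives central limit theorems for the entries of \(A^p\) by the method of moments, in the tradition of Sinai and Soshnikov~\cite{SS}. It then argues that the full eigenbasis should be indistinguishable from its Gaussian counterpart, uniformly over bounded continuous functions. This cannot hold literally. The eigenvalues are nearly deterministic, so \(U\) nearly determines \(A,\) and with it the law of the entries (Theorem~\ref{th4}\((a)\) below). However, this test uses the standard basis of \(\R^n.\) The question remains whether anything distinguishes \(U\) from a Haar matrix for an observer who does not know that basis, and has only a second Wigner matrix, or an observable \(M,\) as a frame of reference. Such an observer still sees order \(n^2\) real parameters.

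This paper shows that the answer depends on the entry law. For symmetric laws in a fixed neighborhood of the normal one, the matrix \(U_1^TU_2\) of overlaps between two independent eigenbases is asymptotically Haar in total variation. This is a form of asymptotic freeness that covers all measurable statistics at all scales, and it has an analog for the matrix \(U^TMU\) in (\ref{eth}). For laws close to that of a random sign, both statements fail. No earlier result seems to identify, in total variation, an eigenvector statistic of dimension comparable to \(n^2\) for a non-Gaussian Wigner ensemble.

The proof averages the likelihood ratio with respect to the GOE over a hidden rotation, and expands it in Hermite polynomials. The closest precedents are of two kinds. Kunisky, Moore, and Wein~\cite{KMW} studied testing by orthogonally invariant polynomials through a nearly orthogonal basis, for degrees up to order \(\sqrt n.\) Here every degree must be controlled. Collins, Guionnet, and Maurel-Segala~\cite{CGM} and Figalli and Guionnet~\cite{FG} analyzed integrals over the unitary and orthogonal groups with small potentials given by traces of polynomials, and the use of the curvature of the group below is familiar from that setting. The potentials here act entrywise and are only twice differentiable. Local laws are not used.

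\section{Main Results}\label{main}

Let \(\mu\) be a law on \(\R\) with mean \(0\) and variance \(1.\) A \textit{Wigner matrix with entry law} \(\mu\) is a symmetric matrix \(A=\frac1{\sqrt n}(a_{ij})_{1\le i,j\le n}\) such that \((a_{ij})_{i<j}\) and \((a_{ii}/\sqrt2)_{i}\) are i.i.d. with law \(\mu.\) The case \(\mu=N(0,1)\) is the GOE. Write \(A=U\Lambda U^T,\) with the diagonal of \(\Lambda\) nonincreasing and the columns of \(U\) multiplied by independent uniform signs. The assumption on the entries is
\begin{equation}\label{W}\tag{\(W_\epsilon\)}
\mu(dx)=e^{-V(x)}dx,\qquad V\in C^2(\R)\text{ is even},\qquad \int x^2d\mu=1,\qquad \sup_{x\in\R}|V''(x)-1|\le\epsilon.
\end{equation}
Denote by \(\kappa(\mu)=\int x^4d\mu-3\) the fourth cumulant. For \(r\in\mathbb N\) and \(\alpha\in(0,1],\) let
\[\epsilon(r,\alpha)=c_0(\alpha^2/r)^{16},\]
where \(c_0>0\) is an absolute constant, fixed in (\ref{constants}). In the statements below, the entry laws do not depend on \(n,\) and limits are taken as \(n\to\infty.\) The letters \(O,O_s\) stand for Haar orthogonal matrices and \(G,G_s\) for GOE matrices, independent of each other and of everything else.

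\begin{theorem}\label{th1}
Fix \(r\ge2.\) Let \(A_s=U_s\Lambda_sU_s^T,\) \(1\le s\le r,\) be independent Wigner matrices whose entry laws satisfy \eqref{W} with \(\epsilon=\epsilon(r,1).\) Then
\[\dtv\big((\Lambda_1,\dots,\Lambda_r,U_1^TU_2,\dots,U_1^TU_r),\ (\Lambda_1,\dots,\Lambda_r,O_2,\dots,O_r)\big)\to0.\]
\end{theorem}

The fourth moments need not be Gaussian here. They do play a role when the frame of reference is deterministic. Call a deterministic symmetric matrix \(M=M_n\) \textit{\(\alpha\)-macroscopic} if each of its eigenvalues has multiplicity at least \(\alpha n.\) Let \(P_1,\dots,P_q\) be the projections onto its eigenspaces, so that \(q\le1/\alpha,\) and set
\begin{equation}\label{omega}
\omega(M)=\frac1n\sum_{1\le b\le q}\sum_{1\le i\le n}\Big((P_b)_{ii}-\frac{\tr(P_b)}n\Big)^2.
\end{equation}

\begin{theorem}\label{th2}
Fix \(\alpha\in(0,1].\) Let \(M\) be \(\alpha\)-macroscopic, and \(A=U\Lambda U^T\) a Wigner matrix whose entry law \(\mu\) satisfies \eqref{W} with \(\epsilon=\epsilon(1,\alpha).\) Then
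\[\dtv\big((\Lambda,U^TMU),\ (\Lambda,O^TMO)\big)\to0\qquad\text{if and only if}\qquad\kappa(\mu)\cdot\omega(M)\to0.\]
\end{theorem}

For instance, take \(n\) even and \(\alpha=1/2.\) If \(\kappa(\mu)=0,\) then the first \(n/2\) rows of \(U\) span an asymptotically uniform subspace of \(\R^n.\) For \(M=\left(\begin{smallmatrix}0&I\\ I&0\end{smallmatrix}\right),\) the convergence holds whatever \(\kappa(\mu)\) is. The interaction between the fourth cumulant and the diagonals of deterministic matrices is known at the level of traces \cite{MMPS}. Theorem~\ref{th2} says that under \eqref{W} there is no other obstruction.

The next result is a direct comparison with the GOE. Let \(Sym(n)\) be the space of real symmetric \(n\times n\) matrices, and \(\mathcal R_n\) the set of Borel functions \(f:Sym(n)^{r+1}\to[0,1]\) that are invariant under conjugating all arguments by the same orthogonal matrix.

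\begin{theorem}\label{th3}
Fix \(r\ge1\) and \(\alpha\in(0,1].\) Let \(M\) be \(\alpha\)-macroscopic, and \(A_1,\dots,A_r\) independent Wigner matrices whose entry laws \(\mu_1,\dots,\mu_r\) satisfy \eqref{W} with \(\epsilon=\epsilon(r,\alpha).\)

\((a)\) For \(n\ge4/\alpha\) and \(f\in\mathcal R_n,\)
\[\E[f(A_1,\dots,A_r,M)]\le\sqrt{3\,\E[f(G_1,\dots,G_r,M)]}.\]

\((b)\) If \(\kappa(\mu_s)=0\) for all \(s,\) then
\[\sup_{f\in\mathcal R_n}\big|\E[f(A_1,\dots,A_r,M)]-\E[f(G_1,\dots,G_r,M)]\big|\to0.\]
\end{theorem}

Part \((b)\) applies to the joint law of all eigenvalues of all polynomials in \(A_1,\dots,A_r,M.\) The polynomials need not be self-adjoint, and their degrees may grow arbitrarily with \(n.\) Part \((a)\) transfers bounds on rare events from the GOE without matching the fourth moments. A consequence is a central limit theorem for a whole matrix, of the kind sought in \cite{Dia}.

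\begin{corollary}\label{cor1}
In Theorem~\ref{th1}, take \(r=2\) and suppose the entry law of \(A_2\) has fourth moment \(3.\) Then \(\dtv(U_1^TA_2U_1,G)\to0.\)
\end{corollary}

The last theorem shows that neither the change of frame nor the restriction on the entries can be dispensed with. If there are multiple eigenvalues, any measurable choice of eigenvectors is allowed in it.

\begin{theorem}\label{th4}
Let \(A,A_1,A_2,\dots\) be independent Wigner matrices with entry law \(\mu,\) assumed only to have mean \(0\) and variance \(1.\)

\((a)\) If \(\mu\ne N(0,1),\) then \(\dtv(U,O)\to1.\)

\((b)\) If \(\mu\ne N(0,1),\) then there is \(r_0(\mu)\) such that for fixed \(r\ge r_0(\mu),\)
\[\dtv\big((U_1^TU_2,\dots,U_1^TU_r),(O_2,\dots,O_r)\big)\to1.\]

\((c)\) There is an absolute constant \(\rho>0\) such that if \(\int(|x|-1)^2d\mu\le\rho^2,\) then \(\dtv(U_1^TU_2,O)\to1,\) and \(\dtv(U^TMU,O^TMO)\to1\) for any deterministic orthogonal projection \(M\) of rank \(\lfloor n/2\rfloor.\)
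\end{theorem}

The statistic behind \((a)\) is bounded, continuous, and even in each eigenvector, and the argument is unaffected by the variance of the diagonal entries. Hence the uniform convergence asserted in theorem 3 of \cite{Dia} does not hold for non-normal entries. No result of that paper is used below.

The two regimes are both visible along the matrix Ornstein--Uhlenbeck flow.

\begin{corollary}\label{cor2}
Let \(A_1,A_2\) be independent Wigner matrices with a symmetric entry law supported in \([-K,K],\) and \(U_s(t)\) the eigenvector matrix of \(e^{-t}A_s+\sqrt{1-e^{-2t}}G_s.\) Then \(\dtv(U_1(t),O)\to1\) for every fixed \(t\ge0,\) whereas there is \(t_1(K)<\infty\) such that for fixed \(t\ge t_1(K),\)
\[\dtv(U_1(t)^TU_2(t),O)\to0.\]
If the entry law is uniform on \(\{-1,1\},\) the last distance tends to \(1\) for \(t\le\rho^2/2.\)
\end{corollary}

Some comments on the assumptions follow. The constant \(\epsilon(r,\alpha)\) is small and has not been optimized, and the boundary between the two regimes is not determined here. Still, \(\epsilon\) does not depend on \(n,\) so the non-Gaussian matrices covered are themselves asymptotically singular to the GOE. By Theorem~\ref{th4}\((b),\) any admissible \(\epsilon\) in Theorem~\ref{th1} must tend to \(0\) as \(r\to\infty.\) The symmetry of the entries and the value \(2\) of the diagonal variance are both used in the proofs.

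The rest of the paper is arranged as follows. Sections~\ref{low} and \ref{high} control the low and high degree components of the averaged likelihood ratio, respectively. Section~\ref{conc} proves the results above, and the Appendix contains two lemmas on the entry laws.

\section{Low Degrees}\label{low}

This section bounds the components of degree at most a small multiple of \(n.\) Some notation is needed first. Throughout, \(C\) denotes an absolute constant that may change from line to line, \(\|\cdot\|\) is the operator norm, \(\|\cdot\|_F\) the Frobenius norm, and \(\|\cdot\|_p\) the \(L^p\) norm.

Equip \(Sym(n)\) with the inner product \(\frac12\tr(XY).\) The matrices \(\Delta_{ij}=e_ie_j^T+e_je_i^T\) for \(i<j\) and \(\Delta_{ii}=\sqrt2e_ie_i^T\) form an orthonormal basis \((\Delta_e).\) Writing \(X_s=\sum_ex_{s,e}\Delta_e\) identifies a tuple \((X_1,\dots,X_r)\) with a vector
\[x\in\R^m,\qquad m=\frac{rn(n+1)}2\le rn^2,\]
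whose Euclidean norm is denoted by \(|x|.\) The standard Gaussian measure \(\gamma\) on \(\R^m\) is the law of \((\sqrt nG_s)_{s\le r}.\) Norms and inner products of functions refer to \(\gamma,\) or to its one-dimensional version. The law of \((\sqrt nA_s)_{s\le r}\) has density
\[L(x)=\prod_{s,e}\ell_s(x_{s,e})\]
with respect to \(\gamma,\) where \(\ell_s\) is the density of \(\mu_s\) with respect to \(N(0,1).\)

Fix an \(\alpha\)-macroscopic \(M\) with spectral projections \(P_1,\dots,P_q\) of ranks \(n_1,\dots,n_q\) (Theorem~\ref{th1} corresponds to \(M=I\)). Let
\[\mathcal G=\prod_{1\le b\le q}SO(P_b\R^n)\subset SO(n),\qquad K_R(X_1,\dots,X_r)=(RX_1R^T,\dots,RX_rR^T).\]
Each \(K_R\) is a linear isometry of \(\R^m.\) Define
\[\Pi F(x)=\int_{\mathcal G}F(K_Rx)\,dR,\qquad\Pi_0F(x)=\E[F(O_1X_1O_1^T,\dots,O_rX_rO_r^T)],\]
with \(dR\) the Haar probability measure. Thus \(\Pi L\) is the density of the tuple after one common rotation from \(\mathcal G,\) and \(\Pi_0L\) is its density after \(r\) independent rotations. The goal is to compare the two.

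Let \(H_k\) be the monic Hermite polynomials. For a multi-index \(\beta,\) let \(H_\beta(x)=\prod_{s,e}H_{\beta_{s,e}}(x_{s,e}).\) These are orthogonal, with \(\|H_\beta\|_2^2=\beta!.\) Denote by \(J_d\) the orthogonal projection onto the span of \(\{H_\beta:|\beta|=d\},\) so that \(J_dx^\beta=H_\beta\) when \(|\beta|=d.\) It commutes with linear isometries of \(\R^m.\) Hence \(\Pi\) and \(\Pi_0\) are orthogonal projections that commute with every \(J_d,\) and the range of \(\Pi\) contains that of \(\Pi_0.\) Both are also contractions of \(L^1(\gamma).\) The central quantities are
\begin{equation}\label{wd}
w_d=\|J_d\Pi L\|_2^2,\qquad w_0=1,\qquad\sum_{d\ge0}w_d=\|\Pi L\|_2^2.
\end{equation}
All lemmas in this section and the next are uniform over the laws satisfying \eqref{W}, so in them the laws may depend on \(n.\) In the rest of this section,
\begin{itemize}
\item \ref{s31} bounds \(w_d\) in terms of products of traces;
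\item \ref{s32} realizes these terms as ordinary moments of matrices with complex entries;
\item \ref{s33} estimates the moments for \(d\) up to a multiple of \(n;\)
\item \ref{s34} compares \(J_d\Pi L\) and \(J_d\Pi_0L\) for fixed \(d.\)
\end{itemize}

\subsection{Trace Monomials}\label{s31}

For a permutation \(\sigma\in S_d\) and labels \(\mathbf s\in\{1,\dots,r\}^d,\) \(\mathbf b\in\{1,\dots,q\}^d,\) let
\[p_{\sigma,\mathbf s,\mathbf b}(x)=\prod_{(t_1,\dots,t_k)\text{ cycle of }\sigma}\tr\big(P_{b_{t_1}}X_{s_{t_1}}P_{b_{t_2}}X_{s_{t_2}}\cdots P_{b_{t_k}}X_{s_{t_k}}\big).\]
This polynomial is homogeneous of degree \(d\) and \(\mathcal G\)-invariant.

\begin{lemma}\label{frame}
For \(F\in L^2(\gamma)\) and \(1\le d\le\alpha n/4,\)
\[\|J_d\Pi F\|_2^2\le\Big(\frac2{\alpha n}\Big)^d\cdot\frac1{d!}\sum_{\sigma,\mathbf s,\mathbf b}\langle F,J_dp_{\sigma,\mathbf s,\mathbf b}\rangle^2.\]
\end{lemma}

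\begin{proof}
Neither side changes when \(F\) is replaced by \(J_d\Pi F,\) so assume \(F=J_d\Pi F.\) Define \(\mathcal T^{\mathbf s}\in(\R^n)^{\otimes2d}\) by
\[\mathcal T^{\mathbf s}_{i_1j_1\dots i_dj_d}=\Big\langle F,\ J_d\prod_{1\le t\le d}(X_{s_t})_{i_tj_t}\Big\rangle.\]
A monomial \(x^\beta\) of degree \(d\) arises from \(d!/\beta!\) ordered products of coordinates, and the matrices \(\Delta_e/\sqrt2\) are orthonormal in \(\R^n\otimes\R^n.\) Therefore
\begin{equation}\label{tnorm}
\sum_{\mathbf s}|\mathcal T^{\mathbf s}|^2=2^d\sum_{|\beta|=d}\frac{d!}{\beta!}\langle F,H_\beta\rangle^2=2^dd!\,\|F\|_2^2.
\end{equation}

Each \(\mathcal T^{\mathbf s}\) is \(\mathcal G\)-invariant. For a perfect matching \(\pi\) of the \(2d\) tensor positions and a labeling \(\mathbf b\) of its pairs by \(\{1,\dots,q\},\) let \(v_{\pi,\mathbf b}\) be the tensor product that places \(P_b\) on each pair labeled \(b.\) By the first fundamental theorem of invariant theory \cite{Weyl}, the \(SO(k)\)-invariant tensors of order less than \(k\) are spanned by those given by matchings. Decompose every factor \(\R^n\) as \(\bigoplus_bP_b\R^n.\) Since \(2d<n_b\) for all \(b,\) it follows that the \(v_{\pi,\mathbf b}\) span the \(\mathcal G\)-invariant tensors.

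Their Gram matrix is block diagonal, the blocks being indexed by the labels induced on the \(2d\) positions. If \(2d_b\) positions have label \(b,\) the block is the tensor product over \(b\) of the Gram matrices of the matchings of \(2d_b\) points in dimension \(n_b.\) The eigenvalues of the latter are
\[\prod_{(i,j)\in\lambda}(n_b+2j-i-1),\]
where \(\lambda\) ranges over the Young diagrams with \(d_b\) boxes (\cite{CM}, \cite{ZJ}). Every factor is at least \(n_b-d\ge\alpha n/2.\) So the smallest eigenvalue of the full Gram matrix is at least \((\alpha n/2)^d,\) and
\begin{equation}\label{gram}
|\mathcal T^{\mathbf s}|^2\le\Big(\frac2{\alpha n}\Big)^d\sum_{\pi,\mathbf b}\langle\mathcal T^{\mathbf s},v_{\pi,\mathbf b}\rangle^2.
\end{equation}

Every matching can be obtained as follows: order the two positions belonging to each \(t\) (there are \(2^d\) choices), pick \(\sigma\in S_d,\) and match the second position of \(t\) with the first position of \(\sigma(t).\) Because the \(X_s\) are symmetric, the corresponding inner product in (\ref{gram}) is \(\langle F,J_dp_{\sigma,\mathbf s,\mathbf b}\rangle\) regardless of the orderings. Thus the sum in (\ref{gram}) is at most \(2^d\sum_{\sigma,\mathbf b}\langle F,J_dp_{\sigma,\mathbf s,\mathbf b}\rangle^2,\) and (\ref{tnorm}) gives the claim.
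\end{proof}

\subsection{Complex Entries}\label{s32}

Let \(\delta\in(0,1/2],\) and suppose the entry laws satisfy \eqref{W} with \(\epsilon\le\delta^{16}/48.\) Put \(c_{s,k}=\int H_kd\mu_s.\) Symmetry, the normalization of the variance, and Lemma~\ref{basic} in the Appendix give
\begin{equation}\label{hermite}
c_{s,1}=c_{s,2}=c_{s,3}=0,\qquad c_{s,4}=\kappa(\mu_s),\qquad|c_{s,k}|\le\|\ell_s-1\|_2\sqrt{k!}\le\frac{\delta^8}4\sqrt{k!}\quad(k\ge1).
\end{equation}
A nonzero real random variable cannot have a vanishing second moment, but a complex one can. The next lemma realizes the \(c_{s,k}\) as the moments of a variable that is small and has good concentration properties. (Representing Hermite moments as complex moments is an old device, akin to the phase space representations of quantum optics \cite{DG}.)

\begin{lemma}\label{complex}
There are independent complex random variables \(\xi=(\xi_{s,e})\) such that
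\begin{equation}\label{ximom}
\E[\xi_{s,e}^k]=c_{s,k},\qquad\E[|\xi_{s,e}|^k]\le\delta^4C^kk!\qquad(k\ge1),
\end{equation}
and for \(p\ge2\) and every locally Lipschitz \(F:\mathbb C^m\to\R\) of polynomial growth,
\begin{equation}\label{conc1}
\|F(\xi)-\E[F(\xi)]\|_p\le C\sqrt p\,\big\||\nabla F|(\xi)\big\|_p,
\end{equation}
where \(|\nabla F|\) is the local Lipschitz constant.
\end{lemma}

\begin{proof}
Drop the indices \(s,e,\) and define \(\tau>0\) by \(e^{-\tau^2}=\delta^4.\) Let \(\zeta\) have density
\[\frac1\pi e^{-|z|^2}\Big(1+2\sum_{k\ge1}a_k\cos(k\arg z)\Big)\]
on \(\mathbb C,\) with \(a_k\) chosen below, and take \(\xi=2e^2(|\zeta|-\tau)_+\,\zeta/|\zeta|.\) The modulus and argument of \(\zeta\) are independent, and \(\PP(|\zeta|>t)=e^{-t^2}.\) Hence \(\E[\xi^k]=a_k(2e^2)^kI_k,\) where
\[I_k=\E[(|\zeta|-\tau)_+^k]\ge k^{k/2}e^{-(\tau+\sqrt k)^2}\ge\sqrt{k!}\,\delta^8e^{-2k}\]
does not depend on the \(a_k.\) Choose \(a_k=c_k/((2e^2)^kI_k).\) By (\ref{hermite}), \(|a_k|\le2^{-k}/4,\) so the factor in parentheses lies in \([\frac12,\frac32]\) and \(\zeta\) is well defined. The second part of (\ref{ximom}) follows from \(\PP(|\zeta|-\tau>t)\le\delta^4e^{-t^2}\) for \(t\ge0.\)

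The law of \(\zeta\) is a bounded perturbation of a Gaussian one, so it satisfies a logarithmic Sobolev inequality with an absolute constant by the Holley--Stroock lemma. The same is true of products of such laws (see chapter 5 of \cite{BGL}). This implies (\ref{conc1}) for the vector of the \(\zeta\)'s, by the moment inequality of Aida and Stroock (\cite{AS}; see also \cite{AW}). It passes to \(\xi\) because \(\zeta\mapsto\xi\) is \(2e^2\)-Lipschitz.
\end{proof}

Let \(\Xi_s=\sum_e\xi_{s,e}\Delta_e,\) a complex symmetric matrix. Since \(\langle L,H_\beta\rangle=\E[\xi^\beta],\) every homogeneous polynomial \(p\) of degree \(d\) satisfies
\begin{equation}\label{wick}
\langle L,J_dp\rangle=\E[p(\Xi_1,\dots,\Xi_r)].
\end{equation}

\subsection{Long Traces}\label{s33}

The trivial bound on the trace of a product is \(n\) times its operator norm. The point of the next lemma is that this factor of \(n\) is absent.

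\begin{lemma}\label{long}
Let \(1\le k\le d\le\delta^2n\) and \(Y=\tr(P_{b_1}\Xi_{s_1}\cdots P_{b_k}\Xi_{s_k}).\) Then
\[\|Y\|_{2d/k}\le\sqrt d\,(C\delta n)^{k/2}.\]
\end{lemma}

\begin{proof}
Take first \(k=1.\) Then \(Y=\sum_et_e\xi_{s_1,e}\) with \(t_e=\tr(P_{b_1}\Delta_e),\) \(|t_e|\le2,\) and \(\sum_et_e^2\le2n.\) By (\ref{ximom}), the summands are centered and \(\sum_e\E[|t_e\xi_{s_1,e}|^j]\le\delta^4nC^jj!\) for \(j\ge2.\) Bernstein's inequality (chapter 2 of \cite{BLM}) gives
\[\|Y\|_{2d}\le C(\delta^2\sqrt{nd}+d)\le C\delta\sqrt{nd},\]
which suffices.

Suppose \(k\ge2.\) Lata\l a's theorem \cite{Lat} states that a matrix \((y_{ij})\) with independent centered real entries has expected norm at most
\[C\Big(\max_i\big(\sum_j\E[y_{ij}^2]\big)^{1/2}+\max_j\big(\sum_i\E[y_{ij}^2]\big)^{1/2}+\big(\sum_{i,j}\E[y_{ij}^4]\big)^{1/4}\Big).\]
Applied to the real and imaginary parts of the two triangular halves of \(\Xi_s,\) it yields \(\E[\|\Xi_s\|]\le C\delta\sqrt n.\) The norm is a \(\sqrt2\)-Lipschitz function of \(\xi,\) so by (\ref{conc1}) there is an absolute \(C_1\ge1\) with
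\begin{equation}\label{opnorm}
\big\|\,\|\Xi_s\|\,\big\|_p\le\Theta:=C_1\delta\sqrt n,\qquad1\le p\le2\delta^2n.
\end{equation}
By Jensen's inequality, (\ref{opnorm}) remains true if one coordinate of \(\Xi_s\) is set to zero.

Consider the fluctuations of \(Y.\) For \(1\le u\le k,\) write \(Y=\tr(\Xi_{s_u}B_u),\) where \(B_u\) is the product of the other factors in cyclic order. Then \(\partial Y/\partial\xi_{s,e}=\sum_{u:s_u=s}\tr(\Delta_eB_u),\) and
\[\sum_e|\tr(\Delta_eB_u)|^2\le2\|B_u\|_F^2\le2n\prod_{t\ne u}\|\Xi_{s_t}\|^2.\]
Apply (\ref{conc1}) with \(p=2d/k\) to the real and imaginary parts of \(Y.\) As \(p(k-1)\le2d,\) H\"older's inequality and (\ref{opnorm}) give
\[\|Y-\E[Y]\|_p\le C\sqrt p\cdot k\sqrt n\,\Theta^{k-1}\le\sqrt d\,(C\delta n)^{k/2},\]
where the last step uses \(k-1\ge k/2.\)

It remains to bound \(\E[Y]=\sum_e\E[\xi_{s_1,e}\tr(\Delta_eB_1)].\) For each \(e,\) expand \(B_1=\sum_{j=0}^{k-1}\xi_{s_1,e}^jB_{e,j}\) with \(B_{e,j}\) independent of \(\xi_{s_1,e}.\) Since \(\|\Delta_e\|\le2,\)
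\[\E[|\tr(\Delta_eB_{e,j})|]\le2\,\E[\|B_{e,j}\|]\le2\binom{k-1}j2^j\Theta^{k-1-j}.\]
In \(\E[Y],\) the \(j\)th term is multiplied by \(c_{s_1,j+1},\) which vanishes for \(j\le2.\) For \(j\ge3,\) (\ref{hermite}) and \(k\le\Theta^2\) give \(|c_{s_1,j+1}|\le\delta^4k^{(j+1)/2}\le\delta^4k^2\Theta^{j-3}.\) Summing over \(j\) and over at most \(n^2\) values of \(e,\)
\[|\E[Y]|\le2n^2\delta^4k^23^k\Theta^{k-4}\le2k^23^k\Theta^k\le(C\delta n)^{k/2}.\qedhere\]
\end{proof}

Let \(d\le\min(\delta^2n,\alpha n/4),\) and denote by \(c(\sigma)\) the number of cycles of \(\sigma.\) Use (\ref{wick}) and H\"older's inequality, with exponent \(d/k\) for a cycle of length \(k.\) Lemma~\ref{long} then yields
\[\langle L,J_dp_{\sigma,\mathbf s,\mathbf b}\rangle^2\le d^{c(\sigma)}(C\delta n)^d.\]
There are at most \((r/\alpha)^d\) pairs \((\mathbf s,\mathbf b),\) and
\[\frac1{d!}\sum_{\sigma\in S_d}d^{c(\sigma)}=\frac{d(d+1)\cdots(2d-1)}{d!}\le4^d.\]
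Lemma~\ref{frame} therefore gives \(w_d\le(C_2r\delta/\alpha^2)^d\) for an absolute \(C_2\ge1.\) From now on, fix
\begin{equation}\label{constants}
\delta=\frac{\alpha^2}{8C_2r},\qquad\epsilon_0=\frac{\delta^{16}}{48},\qquad\epsilon(r,\alpha)=\frac{\epsilon_0}2.
\end{equation}
These satisfy \(\delta^2\le\alpha/4,\) \(\epsilon_0\le\alpha/(400r),\) and \(45r\epsilon_0^2<\delta^4.\) The outcome of this subsection is that under \eqref{W} with \(\epsilon\le\epsilon_0,\)
\begin{equation}\label{lowbound}
w_d\le8^{-d}\qquad\text{for }0\le d\le\delta^2n.
\end{equation}

\subsection{Short Traces}\label{s34}

Let \(\kappa=\max_s|\kappa(\mu_s)|.\) In this subsection, implicit constants depend only on \(d,r,\alpha.\)

\begin{lemma}\label{short}
Assume \eqref{W} with \(\epsilon\le\epsilon_0.\) For fixed \(d\ge1\) and \(n\ge4d/\alpha,\)
\[\|J_d\Pi L\|_2=O(\kappa+n^{-1/2}),\qquad\|J_d(\Pi-\Pi_0)L\|_2=O\big(\kappa\sqrt{\omega(M)}+n^{-1/2}\big).\]
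\end{lemma}

\begin{proof}
Fix \(\sigma,\mathbf s,\mathbf b,\) and write \(p=p_{\sigma,\mathbf s,\mathbf b},\) \(t^-=\sigma^{-1}(t).\) For real matrices \(D_1,\dots,D_d\) of norm at most \(1,\) consider the multilinear form
\[\Gamma(D_1,\dots,D_d)=n^{-d/2}\sum_{i_1,j_1,\dots,i_d,j_d}\ \prod_{t}(D_t)_{j_{t^-}i_t}\cdot\E\Big[\prod_t(\Xi_{s_t})_{i_tj_t}\Big].\]
By (\ref{wick}), applied to \(p\) and to \(\Pi_0p,\)
\begin{equation}\label{twogammas}
n^{-d/2}\langle L,J_dp\rangle=\Gamma\big((P_{b_t})_t\big),\qquad n^{-d/2}\langle\Pi_0L,J_dp\rangle=\E\big[\Gamma\big((O_{s_{t^-}}^TP_{b_t}O_{s_t})_t\big)\big].
\end{equation}
The key estimate is that for each \(1\le u\le d,\)
\begin{equation}\label{gammabound}
|\Gamma(D_1,\dots,D_d)|=O\Big(n^{-1/2}+\chi_{s_{u^-}=s_u}\cdot\frac\kappa n\sum_i|(D_u)_{ii}|\Big).
\end{equation}
To see this, put \(t,t'\) in the same class when \(s_t=s_{t'}\) and \(\{i_t,j_t\}=\{i_{t'},j_{t'}\}.\) By (\ref{hermite}) and (\ref{ximom}), the expectation in \(\Gamma\) is \(O(1),\) and it vanishes unless all classes have at least four elements. There are \(O(1)\) choices for the classes and for the orientation of each edge \((i_t,j_t)\) relative to the first edge in its class. Fix one choice, with \(k\) classes. The summand is then determined by \(2k\) indices, two for each class. After taking absolute values, let them range freely over \(\{1,\dots,n\}.\)

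If \(4k<d,\) the contribution is \(O(n^{2k-d/2})=O(n^{-1/2}).\) If \(4k=d,\) then all classes have four elements, the expectation is \(O(\kappa),\) and the normalized sum is an average over the \(2k\) indices. Bound the entries of \(D_t\) by \(1\) for \(t\ne u.\) When \(j_{u^-}\) and \(i_u\) are two different free indices, the average is \(n^{-2}\sum_{i,j}|(D_u)_{ij}|\le n^{-1}\|D_u\|_F\le n^{-1/2}.\) Otherwise it equals \(n^{-1}\sum_i|(D_u)_{ii}|,\) and in that case \(u^-\) and \(u\) lie in one class, so \(s_{u^-}=s_u.\) Since \(\kappa=O(1),\) this proves (\ref{gammabound}).

The first claim of the lemma follows from (\ref{twogammas}), (\ref{gammabound}), and Lemma~\ref{frame}. For the second, by Lemma~\ref{frame} with \(F=L-\Pi_0L,\) it is enough to bound the difference of the two quantities in (\ref{twogammas}). If \(s_{u^-}\ne s_u\) for some \(u,\) both are \(O(n^{-1/2}).\) Otherwise, exchange the arguments one at a time. Each of the \(d\) resulting terms has an argument \(D_u=P_b-O_s^TP_bO_s,\) whose norm is at most \(1.\) The variable \((O_s^TP_bO_s)_{ii}\) has mean \(n_b/n\) and variance \(\frac{2n_b(n-n_b)}{n^2(n+2)}\le\frac1n.\) Hence
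\[\E\Big[\frac1n\sum_i|(D_u)_{ii}|\Big]\le\sqrt{\omega(M)}+n^{-1/2},\]
and (\ref{gammabound}) completes the proof.
\end{proof}

\section{High Degrees}\label{high}

For fixed non-normal entry laws, \(\|L\|_2^2\) is exponentially large in \(n^2\) and is carried by degrees of order \(n^2,\) far beyond the range of (\ref{lowbound}). These degrees are not estimated one by one. Instead, the normalized weights \(w_d\) are viewed as the law of a random degree. Its standard deviation is shown to be a small multiple of \(n\) (subsection~\ref{s41}). As the entry laws are deformed away from the normal one, its mass therefore cannot cross the gap that (\ref{lowbound}) leaves between bounded degrees and \(\delta^2n\) (subsection~\ref{s42}). Subsection~\ref{s43} turns the resulting \(L^2\) bound into convergence in \(L^1.\)

\subsection{Degree Fluctuations}\label{s41}

\begin{lemma}\label{variance}
Assume \eqref{W} with \(\epsilon\le\alpha/(400r),\) and \(n\ge4/\alpha.\) Let \(Z=\|\Pi L\|_2^2,\) and let \(\mathbf d\) be a random variable with \(\PP(\mathbf d=d)=w_d/Z.\) Then \(\Var(\mathbf d)\le5\epsilon^2m.\)
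\end{lemma}

\begin{proof}
Write \(L=e^{-S}.\) The function \(S\) is even and \(C^2,\) with \(\|\nabla^2S\|\le\epsilon.\) In particular, \(L\) and its first two derivatives are bounded by a polynomial times \(e^{\epsilon|x|^2/2}.\) This shows \(Z<\infty\) and justifies all differentiations under the integral sign below. Let \((x,R)\in\R^m\times\mathcal G\) have the law
\[Z^{-1}L(x)L(K_Rx)\,\gamma(dx)\,dR,\]
and put \(y=K_Rx.\) The marginal density of \(R\) is \(z(R)/Z,\) where \(z(R)=\langle L,L\circ K_R\rangle.\) A subscript \(R\) indicates conditioning on \(R.\)

The Bakry--\'Emery criterion (section 4.8 of \cite{BGL}) is used twice. It states that if a probability measure \(e^{-\Phi}d\mathrm{vol}\) on a complete connected manifold satisfies \(\mathrm{Ric}+\nabla^2\Phi\ge\lambda>0,\) then \(\Var(F)\le\lambda^{-1}\E[|\nabla F|^2].\)

\vspace{0.2cm}
\underline{Step 1.} \textit{The law of \(x\) given \(R.\)} This law is even, and its potential has Hessian at least \(1-2\epsilon\ge\frac12.\) So
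\begin{equation}\label{poinx}
\Var_R(F)\le2\,\E_R[|\nabla_xF|^2].
\end{equation}
If \(\Psi:\R^m\to\R^m\) is odd and \(\theta\)-Lipschitz, then \(\Psi(x)\) is centered, and its covariance is at most \(2\theta^2I\) by (\ref{poinx}). Hence, for every linear map \(\mathcal A\) of \(\R^m,\)
\begin{equation}\label{odd}
\E_R[|\mathcal A\Psi(x)|^2]\le2\theta^2\|\mathcal A\|_F^2.
\end{equation}
This applies to \(y\) with \(\theta=1,\) and to \(\nabla S(y)\) and \(K_R\nabla S(x)\) with \(\theta=\epsilon.\)

\vspace{0.2cm}
\underline{Step 2.} \textit{The law of \(R.\)} Give \(\mathcal G\) the metric induced by \(\|\cdot\|_F.\) Its unit speed geodesics are \(t\mapsto e^{t\Omega}R,\) with \(\Omega\) in its Lie algebra and \(\|\Omega\|_F=1.\) A dot denotes the derivative at \(t=0\) along such a curve, with \(x\) held fixed. Then \(\dot y=\mathcal Ay\) for the skew-symmetric map
\[\mathcal A(X_1,\dots,X_r)=(\Omega X_s-X_s\Omega)_{s\le r}.\]
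Since \(\E[nG^2]=(n+1)I,\)
\[\|\mathcal A\|_F^2=\int|\mathcal Ax|^2d\gamma=\frac{rn}2\E[\|\Omega G-G\Omega\|_F^2]\le2r(n+1)\le4rn.\]
Thus (\ref{odd}) gives
\begin{equation}\label{three}
\E_R[|\mathcal Ay|^2]\le8rn,\qquad\E_R[|\mathcal A\nabla S(y)|^2]\le8\epsilon^2rn,\qquad\E_R[|\mathcal AK_R\nabla S(x)|^2]\le8\epsilon^2rn.
\end{equation}
The derivative of \(S(y)\) along the geodesic is \(u=\nabla S(y)\cdot\mathcal Ay.\) Its gradient in \(y\) is \(\nabla^2S(y)\mathcal Ay-\mathcal A\nabla S(y),\) so (\ref{poinx}) and (\ref{three}) imply
\begin{equation}\label{varu}
\Var_R(u)\le64\epsilon^2rn.
\end{equation}
Moreover \(\dot u=\mathcal Ay\cdot\nabla^2S(y)\mathcal Ay-\mathcal A\nabla S(y)\cdot\mathcal Ay,\) and so \(|\E_R[\dot u]|\le16\epsilon rn.\) The second derivative of \(\log z\) along the geodesic is \(\Var_R(u)-\E_R[\dot u].\) Its absolute value is therefore at most \(24\epsilon rn\le\alpha n/16.\)

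The Ricci curvature of \(SO(k)\) in this metric is \((k-2)/4\) (appendix F of \cite{AGZ}), so that of \(\mathcal G\) is at least \((\alpha n-2)/4\ge\alpha n/8.\) Consequently, for \(F\in C^1(\mathcal G),\)
\begin{equation}\label{poinR}
\Var(F(R))\le\frac{16}{\alpha n}\E[|\nabla F(R)|^2].
\end{equation}

\vspace{0.2cm}
\underline{Step 3.} \textit{The moments of \(\mathbf d.\)} For functions whose derivatives up to order two are in \(L^2(\gamma),\)
\[\int\nabla F_1\cdot\nabla F_2\,d\gamma=\sum_dd\,\langle J_dF_1,J_dF_2\rangle,\qquad\int\tr(\nabla^2F_1\nabla^2F_2)\,d\gamma=\sum_dd(d-1)\langle J_dF_1,J_dF_2\rangle.\]
Take \(F_1=L,\) \(F_2=L\circ K_R,\) and integrate over \(R,\) using \(\langle J_dL,J_d\Pi L\rangle=w_d.\) With the notation
\[g=\nabla S(x),\quad g'=K_R^T\nabla S(y),\quad h=\nabla^2S(x),\quad h'=K_R^T\nabla^2S(y)K_R,\quad Q=g\cdot g',\]
the result is \(\E[\mathbf d]=\E[Q]\) and
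\[\E[\mathbf d(\mathbf d-1)]=\E\big[\tr\big((gg^T-h)(g'g'^T-h')\big)\big]=\E\big[Q^2-g\cdot h'g-g'\cdot hg'+\tr(hh')\big].\]
Here \(\|h\|,\|h'\|\le\epsilon,\) and (\ref{odd}) gives \(\E_R[|g|^2],\E_R[|g'|^2]\le2\epsilon^2m.\) Therefore
\begin{equation}\label{vard}
\Var(\mathbf d)\le\Var(Q)+2\epsilon^2m+4\epsilon^3m+\epsilon^2m\le\Var(Q)+4\epsilon^2m.
\end{equation}

\vspace{0.2cm}
\underline{Step 4.} \textit{The variance of \(Q.\)} Since \(\nabla_xQ=hg'+h'g,\) (\ref{poinx}) yields \(\Var_R(Q)\le16\epsilon^4m.\) The derivative of \(R\mapsto\E_R[Q]\) along a geodesic is \(\E_R[\dot Q]-\mathrm{Cov}_R(Q,u).\) From \(Q=K_Rg\cdot\nabla S(y),\)
\[\dot Q=\mathcal AK_Rg\cdot\nabla S(y)+K_Rg\cdot\nabla^2S(y)\mathcal Ay.\]
The Cauchy--Schwarz inequality, (\ref{three}), and (\ref{varu}) give
\[|\E_R[\dot Q]|\le8\epsilon^2\sqrt{rnm},\qquad|\mathrm{Cov}_R(Q,u)|\le32\epsilon^3\sqrt{rnm}.\]
So the gradient of \(R\mapsto\E_R[Q]\) has length at most \(9\epsilon^2\sqrt{rnm}.\) By (\ref{poinR}) and \(\epsilon r/\alpha\le1/400,\)
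\[\Var(Q)=\E[\Var_R(Q)]+\Var(\E_R[Q])\le16\epsilon^4m+\frac{16\cdot81\,\epsilon^4rm}\alpha\le\epsilon^2m.\]
Together with (\ref{vard}), this proves the lemma.
\end{proof}

\subsection{Second Moments}\label{s42}

For \(\theta\in[0,1],\) let \(T_\theta=\sum_d\theta^dJ_d\) be the Ornstein--Uhlenbeck operator. If \(x\) has density \(\ell\) with respect to \(N(0,1),\) and \(g\) is an independent standard normal variable, then \(\theta x+\sqrt{1-\theta^2}g\) has density \(T_\theta\ell.\) Also, \(T_\theta L(x)=\prod_{s,e}(T_\theta\ell_s)(x_{s,e}).\)

\begin{lemma}\label{second}
Assume \eqref{W} with \(\epsilon\le\epsilon_0,\) and \(n\ge4/\alpha.\) Then \(\|\Pi L\|_2^2\le3.\)
\end{lemma}

\begin{proof}
By Lemma~\ref{basic}, the laws with densities \(T_\theta\ell_s\) satisfy \eqref{W} too. Their weights (\ref{wd}) are \(\theta^{2d}w_d.\) The function
\[\varphi(\theta)=\sum_{d>\delta^2n}\theta^{2d}w_d\]
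is continuous on \([0,1],\) because \(\sum_dw_d<\infty,\) and \(\varphi(0)=0.\)

Suppose \(\varphi(\theta)=1\) for some \(\theta.\) By (\ref{lowbound}), the total weight at this \(\theta\) is at most \(\frac87+1\le3.\) The corresponding random degree thus has \(\PP(\mathbf d=0)\ge\frac13\) and \(\PP(\mathbf d>\delta^2n)\ge\frac13.\) With \(\mathbf d'\) an independent copy,
\[\Var(\mathbf d)=\frac12\E[(\mathbf d-\mathbf d')^2]\ge\frac{\delta^4n^2}9>5\epsilon_0^2rn^2,\]
which contradicts Lemma~\ref{variance}. Hence \(\varphi(1)<1,\) and \(\|\Pi L\|_2^2\le\frac87+1\le3.\)
\end{proof}

\subsection{Total Variation}\label{s43}

Lemma~\ref{second} still allows the degrees above \(\delta^2n\) to carry a bounded weight. This weight is damped by running the Ornstein--Uhlenbeck flow for a time \(B/n,\) with \(B\) large. The effect of the flow on \(L\) is compensated by first running it approximately backwards, an idea of Erd\H{o}s, P\'ech\'e, Ram\'irez, Schlein, and Yau~\cite{EPRSY}.

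\begin{theorem}\label{th5}
Let \(M\) be \(\alpha\)-macroscopic, let \(\mu_1,\dots,\mu_r\) be fixed laws satisfying \eqref{W} with \(\epsilon=\epsilon(r,\alpha),\) and put \(\kappa=\max_s|\kappa(\mu_s)|.\) If \(\kappa\cdot\omega(M)\to0,\) then \(\|\Pi L-\Pi_0L\|_1\to0.\) If \(\kappa=0,\) then \(\|\Pi L-1\|_1\to0.\)
\end{theorem}

\begin{proof}
Fix \(B>0,\) and apply Lemma~\ref{backward} with \(t=B/n\) and \(\eta=B^{-2}.\) For large \(n,\) it gives densities \(\tilde\ell_s\) whose laws satisfy \eqref{W} with constant \(\epsilon_0,\) such that \(\hat\ell_s=T_{e^{-t}}\tilde\ell_s\) obeys
\[\int\frac{(\hat\ell_s-\ell_s)^2}{\ell_s}\,d\gamma\le\frac8{B^2n^2},\qquad\|\hat\ell_s-\ell_s\|_4\to0.\]
Let \(\tilde L\) and \(\hat L=T_{e^{-t}}\tilde L\) be the corresponding product densities. By the Cauchy--Schwarz inequality and independence,
\begin{equation}\label{close}
\|\hat L-L\|_1^2\le\int\frac{\hat L^2}L\,d\gamma-1\le\Big(1+\frac8{B^2n^2}\Big)^m-1\le e^{8r/B^2}-1.
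\end{equation}

The operator \(\Pi-\Pi_0\) is an orthogonal projection onto a subspace of the range of \(\Pi.\) Lemma~\ref{second} for \(\tilde L\) therefore gives
\[\sum_{d>\delta^2n}\|J_d(\Pi-\Pi_0)\hat L\|_2^2\le e^{-2t\delta^2n}\|\Pi\tilde L\|_2^2\le3e^{-2\delta^2B}.\]
Consider next \(d\le\delta^2n.\) The term \(d=0\) vanishes. The laws with densities \(\hat\ell_s\) satisfy \eqref{W} with constant \(\epsilon_0\) by Lemma~\ref{basic}, so \(\|J_d(\Pi-\Pi_0)\hat L\|_2^2\le8^{-d}\) by (\ref{lowbound}). Their fourth cumulants converge to \(\kappa(\mu_s),\) and \(\omega(M)\le1/\alpha.\) Hence, if \(\kappa\cdot\omega(M)\to0,\) each term with fixed \(d\) tends to \(0\) by Lemma~\ref{short}. Dominated convergence and (\ref{close}) yield
\[\limsup_{n\to\infty}\|(\Pi-\Pi_0)L\|_1\le2\big(e^{8r/B^2}-1\big)^{1/2}+\sqrt3\,e^{-\delta^2B}.\]
Letting \(B\to\infty\) proves the first claim. The second follows in the same way, with \(J_0\) in place of \(\Pi_0\) and the first bound of Lemma~\ref{short} in place of the second.
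\end{proof}

\section{Eigenbases}\label{conc}

Subsection~\ref{s51} proves Theorems~\ref{th1} and \ref{th3}, and the sufficiency in Theorem~\ref{th2}. Subsection~\ref{s52} proves the necessity, subsection~\ref{s53} treats Theorem~\ref{th4}, and subsection~\ref{s54} the corollaries.

\subsection{Haar Limits}\label{s51}

Applying the same randomized map to two random variables cannot increase their total variation distance. The maps below diagonalize the matrices \(X_s/\sqrt n,\) whose spectra are almost surely simple, and attach random signs to the eigenvectors. Under \(\Pi_0L\,d\gamma,\) the resulting \(U_1,\dots,U_r\) are independent Haar matrices. They are independent of the eigenvalues, whose law is the same as under \(L\,d\gamma.\)

For Theorem~\ref{th1}, take \(M=I,\) so that \(\alpha=1\) and \(\omega(M)=0.\) Conjugating all matrices by \(R\) replaces \(U_s\) with \(RU_s,\) and leaves \(\Lambda_s\) and \(U_1^TU_s\) unchanged. So the first tuple in the theorem has the same law under \(L\,d\gamma\) as under \(\Pi L\,d\gamma.\) Under \(\Pi_0L\,d\gamma,\) it has the law of the second tuple. Their distance is thus at most \(\frac12\|\Pi L-\Pi_0L\|_1,\) which tends to \(0\) by Theorem~\ref{th5}.

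The sufficiency in Theorem~\ref{th2} is identical, with \(r=1:\) the elements of \(\mathcal G\) commute with \(M,\) so they leave \((\Lambda,U^TMU)\) unchanged.

For Theorem~\ref{th3}, the function \(F(x)=f(X_1/\sqrt n,\dots,X_r/\sqrt n,M)\) satisfies \(\Pi F=F.\) Hence \(\E[f(A_1,\dots,A_r,M)]=\langle\Pi L,F\rangle.\) Part \((a)\) follows from the Cauchy--Schwarz inequality, Lemma~\ref{second}, and \(F^2\le F.\) Part \((b)\) follows from \(|\langle\Pi L-1,F\rangle|\le\|\Pi L-1\|_1\) and Theorem~\ref{th5}.

\subsection{Fourth Cumulants}\label{s52}

Suppose the distance in Theorem~\ref{th2} tends to \(0.\) Choose \(b\) such that \(D=P_b-\frac{n_b}nI\) has \(\frac1n\sum_iD_{ii}^2\ge\alpha\,\omega(M),\) and define
\[F_D=n^{-2}J_4\big[\tr((DX)^4)\big].\]
The coefficient tensor of \(\tr((DX)^4)\) in \((\R^n)^{\otimes8}\) has squared norm \(\|D\|_F^8\le n^4.\) Therefore
\[\|F_D\|_2^2\le4!\,n^{-4}\sum_{e_1,\dots,e_4}\tr(D\Delta_{e_1}\cdots D\Delta_{e_4})^2\le4!\cdot2^4,\]
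and \(\|F_D\|_4\le C\) by Gaussian hypercontractivity. As \(F_D\) is \(\mathcal G\)-invariant, Lemma~\ref{second} shows that its second moments under \(L\,d\gamma\) and \(\Pi_0L\,d\gamma\) are at most \(\sqrt3\|F_D\|_4^2\le C.\)

Furthermore, \(F_D(\sqrt nU\Lambda U^T)=F_{U^TDU}(\sqrt n\Lambda)\) is a function of \((\Lambda,U^TMU).\) Its laws under these two measures are thus at total variation distance \(o(1).\) Since the second moments are bounded,
\begin{equation}\label{means}
\langle L,F_D\rangle-\langle\Pi_0L,F_D\rangle\to0.
\end{equation}

For \(i<j,\) a computation with \(2\times2\) matrices gives \(\tr((D\Delta_{ij})^4)=2D_{ii}^2D_{jj}^2+O(D_{ij}^2).\) By (\ref{wick}) and (\ref{hermite}),
\[\langle L,F_D\rangle=\frac{\kappa(\mu)}{n^2}\sum_e\tr((D\Delta_e)^4)=\kappa(\mu)\Big(\frac1n\sum_iD_{ii}^2\Big)^2+O(n^{-1}).\]
The same formula holds for \(O^TDO,\) whose diagonal entries are bounded by \(1\) and have second moments at most \(1/n.\) Averaging over \(O\) gives \(\langle\Pi_0L,F_D\rangle=O(n^{-1}).\) Now (\ref{means}) forces \(\kappa(\mu)\omega(M)^2\to0.\) As \(\kappa(\mu)\) is fixed, this completes the proof of Theorem~\ref{th2}.

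\subsection{Singular Laws}\label{s53}

This subsection proves Theorem~\ref{th4}. Let \(\Lambda_0\) be the diagonal matrix of the \(n\) quantiles of the semicircle law, in decreasing order. Wigner's theorem holds under a finite variance (theorem 2.5 in \cite{BS}), and \(\frac1n\tr(A^2)\to1\) in probability. The empirical spectral distribution hence converges in the quadratic Wasserstein distance, that is, \(\frac1n\|\Lambda-\Lambda_0\|_F^2\to0\) in probability. So for fixed \(r,\) the vectors
\[x=(\sqrt nA_s)_{s\le r},\qquad\bar x=(\sqrt nU_s\Lambda_0U_s^T)_{s\le r}\]
satisfy
\begin{equation}\label{recon}
|x-\bar x|/\sqrt m\to0\quad\text{in probability.}
\end{equation}
This applies also to the GOE, for which the \(U_s\) are independent Haar matrices. In each part, it is therefore enough to find an \(m^{-1/2}\)-Lipschitz function of \(x\) that separates the two ensembles, and whose value at \(\bar x\) depends only on the observed data.

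\((a)\) Choose a bounded \(1\)-Lipschitz function \(\psi\) with Gaussian mean zero and \(\int\psi\,d\mu=4\eta,\) where \(\eta\in(0,1).\) Let \(\Psi(x)=\frac1m\sum_{s,e}\psi(x_{s,e}),\) which is \(m^{-1/2}\)-Lipschitz. For \(r=1,\) the law of large numbers and (\ref{recon}) show that \(\Psi(\bar x),\) a function of \(U,\) tends in probability to \(4\eta.\) For the GOE, it tends to \(0.\)

\((b)\) Use \(\Psi^*(x)=\max_{R\in O(n)}\Psi(K_Rx).\) It is \(m^{-1/2}\)-Lipschitz and conjugation invariant, so \(\Psi^*(\bar x)\) is a function of the overlaps \(U_1^TU_s.\) For entry law \(\mu,\) with high probability \(\Psi^*(x)\ge\Psi(x)\ge3\eta.\)

Consider the GOE. A volume argument gives an \(\frac\eta4\)-net of \(O(n)\) in operator norm with at most \((12/\eta)^{n^2}\) points. For each \(R\) in it, Gaussian concentration gives \(\gamma(\Psi(K_Rx)>\eta)\le e^{-m\eta^2/2}.\) Also \(|K_Rx-K_{R'}x|\le2\|R-R'\|\cdot|x|,\) and \(|x|\le2\sqrt m\) with high probability. Therefore
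\[\gamma(\Psi^*>2\eta)\le(12/\eta)^{n^2}e^{-rn^2\eta^2/4}+o(1),\]
which tends to \(0\) when \(r>4\eta^{-2}\log(12/\eta).\)

\((c)\) For the first claim, take \(r=2\) and \(\mathcal H=O(n).\) For the second, take \(r=1,\) and let \(\mathcal H\cong O(\lfloor n/2\rfloor)\times O(\lceil n/2\rceil)\) be the group of orthogonal matrices commuting with \(M.\) In both cases \(\dim\mathcal H\le m/2.\) Define
\[\Phi(x)=m^{-1/2}\min\{|x-K_Rv|:R\in\mathcal H,\ v\in\{-1,1\}^m\}.\]
This function is \(\mathcal H\)-invariant, so \(\Phi(\bar x)\) is a function of \(U_1^TU_2\) in the first case and of \(U^TMU\) in the second. For entry law \(\mu,\) the choice \(R=I\) and the law of large numbers give \(\Phi(x)\le\frac32\rho\) with high probability.

By Szarek's entropy estimate \cite{Sza}, \(O(k)\) has a \(\rho\)-net in operator norm with at most \(2(C/\rho)^{k(k-1)/2}\) points, for \(\rho\in(0,1).\) So \(\mathcal H\) has one with at most \((C/\rho)^{m/2}\) points. The set \(\{\Phi\le2\rho\}\) is then covered by \(2^m(C/\rho)^{m/2}\) balls of radius \(4\rho\sqrt m.\) Bounding the Gaussian density by \((2\pi)^{-m/2},\) each has measure at most \((7\rho)^m.\) Hence \(\gamma(\Phi\le2\rho)\le(C\rho)^{m/2},\) which tends to \(0\) for a small absolute \(\rho.\) This completes the proof of Theorem~\ref{th4}.

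\subsection{Two Consequences}\label{s54}

For Corollary~\ref{cor1}, write \(U_1^TA_2U_1=(U_1^TU_2)\Lambda_2(U_1^TU_2)^T.\) By Theorem~\ref{th1}, this is at distance \(o(1)\) from \(O\Lambda_2O^T.\) By Theorem~\ref{th3}\((b)\) with \(r=1\) and \(M=I,\) the law of \(\Lambda_2\) is at distance \(o(1)\) from that of the GOE spectrum. The claim follows.

For Corollary~\ref{cor2}, let \(t>0,\) \(\theta=e^{-t},\) and \(v=1-\theta^2.\) The entry law at time \(t\) is symmetric, has variance \(1,\) and has a smooth density \(e^{-V_\theta}.\) Formula (\ref{tweedie}) gives \(|V_\theta''-1|\le K^2\theta^2/v^2,\) so Theorem~\ref{th1} applies once \(t\) is large in terms of \(K.\) For every \(t\ge0\) this law is non-normal, as its characteristic function shows, so Theorem~\ref{th4}\((a)\) applies. Lastly, if \(x_0\) is a random sign and \(x_t=\theta x_0+\sqrt vg,\) then \(\E[(|x_t|-1)^2]\le\E[(x_t-x_0)^2]=2(1-\theta)\le2t,\) and Theorem~\ref{th4}\((c)\) gives the last claim.

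\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

This section collects the properties of the entry laws used above. Here \(\gamma=N(0,1),\) and \(\ell=d\mu/d\gamma\) for a law \(\mu\) satisfying \eqref{W} with \(0<\epsilon\le1/10.\)

\begin{lemma}\label{basic}
The density \(\ell\) satisfies
\begin{equation}\label{twoside}
\sqrt{1-\epsilon}\,e^{-\epsilon x^2/2}\le\ell(x)\le\sqrt{1+\epsilon}\,e^{\epsilon x^2/2},\qquad\|\ell-1\|_2^2\le3\epsilon,\qquad\|1/\ell\|_2\le2.
\end{equation}
For every \(\theta\in[0,1],\) the law with density \(T_\theta\ell\) satisfies \eqref{W} with the same \(\epsilon.\)
\end{lemma}

\begin{proof}
The function \(\log\ell\) is even, and its second derivative is bounded by \(\epsilon.\) So \(|\log(\ell(x)/\ell(0))|\le\epsilon x^2/2.\) The condition \(\int\ell\,d\gamma=1\) then forces \(\sqrt{1-\epsilon}\le\ell(0)\le\sqrt{1+\epsilon},\) which gives the pointwise bounds. They imply \(\|\ell\|_2^2\le(1+\epsilon)(1-2\epsilon)^{-1/2}\le1+3\epsilon\) and \(\|1/\ell\|_2^2\le(1-\epsilon)^{-1}(1-2\epsilon)^{-1/2}\le4.\)

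For the last claim, assume \(\theta\in(0,1)\) and put \(v=1-\theta^2.\) If \(x\) has any law and \(g\) is an independent standard normal variable, then \(\theta x+\sqrt vg\) has a smooth density \(e^{-V_\theta}.\) Differentiating it twice gives
\begin{equation}\label{tweedie}
V_\theta''(y)=\frac1v-\frac{\theta^2}{v^2}\Var\big(x\mid\theta x+\sqrt vg=y\big).
\end{equation}
Under \eqref{W}, the conditional law of \(x\) has a potential with second derivative \(V''+\theta^2/v\in[\frac1v-\epsilon,\frac1v+\epsilon].\) By the Cram\'er--Rao and Poincar\'e inequalities, its variance lies between \(\frac v{1+\epsilon v}\) and \(\frac v{1-\epsilon v}.\) Hence
\[1-\epsilon\le\frac{1-\epsilon}{1-\epsilon v}\le V_\theta''\le\frac{1+\epsilon}{1+\epsilon v}\le1+\epsilon.\]
Symmetry and the variance are preserved as well.
\end{proof}

\begin{lemma}\label{backward}
Let \(\eta>0.\) For all sufficiently small \(t>0,\) depending on \(\mu,\epsilon,\eta,\) there is a density \(\tilde\ell\) with respect to \(\gamma\) whose law satisfies \eqref{W} with constant \(2\epsilon,\) and
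\[\|T_{e^{-t}}\tilde\ell-\ell\|_4\le2\eta t,\qquad\int\frac{(T_{e^{-t}}\tilde\ell-\ell)^2}\ell\,d\gamma\le8\eta^2t^2.\]
\end{lemma}

\begin{proof}
Let \(\mathcal N\ell=x\ell'-\ell''.\) This function is even, and it lies in \(L^4(\gamma)\) because it is bounded by \(C(1+x^2)e^{\epsilon x^2/2}.\) Integration by parts gives \(\langle\mathcal N\ell,H_k\rangle=k\langle\ell,H_k\rangle.\) In particular, \(\mathcal N\ell\) is orthogonal to \(1\) and \(x^2,\) and
\[T_{e^{-t}}\ell-\ell=-\int_0^tT_{e^{-u}}\mathcal N\ell\,du.\]
Choose an even \(h\in C_c^\infty(\R),\) orthogonal to \(1\) and \(x^2,\) with \(\|h-\mathcal N\ell\|_4\le\eta.\) This is possible because even test functions are dense among the even elements of \(L^4(\gamma),\) and the two linear constraints can be restored by adding small multiples of two fixed even test functions.

Take \(\tilde\ell=\ell+th.\) For small \(t,\) this is a positive even density with variance \(1.\) The second derivative of \(\log(1+th/\ell)\) is uniformly \(O(t),\) so \eqref{W} holds with constant \(2\epsilon.\) Since the Ornstein--Uhlenbeck semigroup is strongly continuous on \(L^4(\gamma),\)
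\[t^{-1}(T_{e^{-t}}\tilde\ell-\ell)\to h-\mathcal N\ell\quad\text{in }L^4(\gamma)\text{ as }t\to0.\]
This gives the first bound. The second follows from it, because the integral is at most \(\|T_{e^{-t}}\tilde\ell-\ell\|_4^2\cdot\|1/\ell\|_2\) and \(\|1/\ell\|_2\le2\) by (\ref{twoside}).
\end{proof}

\end{document}
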